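# Which Social Interaction Rules Are Safe? A Classification of First-Order Pairwise Barrier Laws Without a Preferred Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Many closed-form multi-agent planners add to each agent's velocity one repulsive term per neighbor, with a gain that diverges at contact. Social behavior is encoded in how each pair divides this reaction. We determine which divisions are safe for teams of every size. The setting is first-order motion of congruent balls in obstacle-free $\mathbb R^n$, $n\ge2$. Rules are continuous and strictly repulsive, may depend on types and bearings, may contain tangential terms, and have no direction preferred by all types. Such a rule is safe if and only if each type responds to equal and opposite central forces through one fixed matrix with positive definite symmetric part. For radial rules, the shares must therefore be $s_a/(s_a+s_b)$ for scalar social indices $s_a$. Under any other rule, some team collides in an antipodal swap, however strong the barrier. For constant radial shares bounded away from zero, a small inconsistency $\varepsilon$ first causes collisions at team size $\Theta(1/\varepsilon)$. Finally, with a fixed power-type barrier and a constant goal gain, every $C^1$ rule in this class collides or has a stable deadlock for some team with arbitrarily well separated targets.

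## 1 Introduction

Summing pairwise repulsions is one of the simplest ways to keep agents apart, since it needs only local measurements and no optimization. It underlies potential fields [2], vortex fields [3] and cooperative avoidance control [4]. When the repulsions are gradients of a common potential, an energy argument proves safety.

Agents need not share the work equally. A pedestrian reacts more strongly to people ahead than to people behind [5]. Barrier-function controllers divide responsibility by personality [6] or by directional capability [7]. Upadhyay, Das and Jagtap [1] brought this asymmetry into a closed-form law for the centers of spatiotemporal tubes (STTs), inside which agents with unknown dynamics are then confined. Their law weights repulsion by $s_k/(s_k+s_l)$, where $s_k$ is a social awareness index. It also allows arbitrary gains for ordered pairs, and tangential steering.

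However, an asymmetric law need not have an energy. The safety argument in [1] treats one pair at a time, and takes the pair's own repulsion to dominate near contact. This does not cover several gaps closing together, when several terms diverge. It leaves open which social behaviors are compatible with safety, and whether any of them also guarantees arrival.

Several known ideas bear on this question. Ivlev et al. [8] observed that a constant non-reciprocity between two particle species can be absorbed into the masses. The easier direction of our classification rests on the same idea. Our linear tests at contact adapt the completely-$\mathcal S$ condition for oblique reflection [9, 10], and use stresses as in the rigidity theory of packings [11]. Shares $s_a/(s_a+s_b)$ form the Bradley–Terry model [12], characterized by Kolmogorov's cycle criterion [13]. Collisions under asymmetric interaction also occur in the singular Cucker–Smale model on some digraphs [14], and deadlocks of barrier quadratic programs are analyzed in [15]. We know of no earlier result that derives a reciprocity law from safety alone.

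We work with congruent agents, first-order center dynamics, no obstacles, and continuous, strictly repulsive rules without a preferred direction. The contributions are the following.

- **Classification.** A rule is safe for all teams exactly when it obeys Newton's third law up to one matrix per type. Every other rule produces collisions from an open set of well-separated starts (Theorem 3.8).
- **The social index is forced.** For radial rules, the shares chosen in [1] are the only safe ones (Corollary 3.9).
- **Critical team size.** For finitely many types with constant radial shares, we find the order of the smallest team that can collide (Theorem 4.1).
- **Collision or deadlock.** With a fixed power-type barrier and a constant goal gain, no $C^1$ rule brings all teams to their targets from almost every start (Theorem 5.2).

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

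Throughout, $n\ge2$, norms are Euclidean, and $\mathbb S$ is the unit sphere of $\mathbb R^n$. A real matrix $S$, not necessarily symmetric, is *positive* if $x\cdot Sx>0$ for all $x\ne0$. Sums and inverses of positive matrices are positive. For $c=(c_1,\dots,c_N)\in(\mathbb R^n)^N$, define
$$g_{kl}=\|c_k-c_l\|-1,\qquad e_{kl}=\frac{c_k-c_l}{\|c_k-c_l\|},\qquad \Omega=\{c: g_{kl}>0\text{ for all }k\ne l\}.$$
Thus $c\in\Omega$ means that the closed balls of diameter one about the $c_k$ are disjoint. The *contact set* $E$ of $c\in\overline\Omega$ consists of the unordered pairs with $g_{kl}=0$.

### 2.2 Social Interaction Rules

**Definition 2.1.** A *rule* on a nonempty set of types is a family of continuous maps $A_{ab}:\mathbb S\to\mathbb R^n$, one for each ordered pair of types, such that
$$\phi_{ab}(e):=e\cdot A_{ab}(e)>0.$$
It is *radial* if $A_{ab}(e)=\phi_{ab}(e)e$. A *team* is a finite list of types $a_1,\dots,a_N$, with repetitions allowed. In subscripts we abbreviate $a_k$ to $k$.

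The vector $A_{ab}(e)$ is the reaction of type $a$ to a neighbor of type $b$, where $e$ points away from the neighbor.

**Assumption 1 (No preferred direction).** For every $e\in\mathbb S$ there is a type $a$ with $\phi_{aa}(e)\le\phi_{aa}(-e)$.

This holds if even one type shares the normal effort equally with its own kind. It also holds if every rotation of space merely permutes the types.

### 2.3 System Definition

On $[0,t_c)$, where $0<t_c\le\infty$, the centers evolve by
$$\dot c_k=h_k(t)(\eta_k-c_k)+\nu_k(t,c)+\sum_{l\ne k}\lambda_{kl}(t,c)\,A_{kl}(e_{kl}).\tag{1}$$
Here $\eta_k$ is a target, $\nu_k$ is a bounded steering term, and $\lambda_{kl}=\lambda_{lk}$ is the barrier gain. All asymmetry of the singular terms is placed in $A$.

**Assumption 2 (Admissible data).** The functions $h_k>0$, $\nu_k$ and $\lambda_{kl}$ are continuous for $t\in[0,t_c)$ and $c\in\Omega$. There are constants $R,V$ and nonincreasing functions $\psi_\pm:(0,\infty)\to[0,\infty)$ such that:

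- $\psi_-(g_{kl})\le\lambda_{kl}\le\psi_+(g_{kl})$, with $\psi_-(0^+)=\infty$ and $\psi_+=0$ on $[R,\infty)$;
- $\|\nu_k\|\le V$, and $\nu_k=0$ when $g_{kl}\ge R$ for all $l\ne k$.

Assumption 2 is always in force. Solutions are $C^1$ curves in $\Omega$, and need not be unique.

### 2.4 Problem Formulation

**Definition 2.2.** A solution *collides* if it converges to a point of $\partial\Omega$ at a time $T<t_c$. A rule is *safe* if, for every team and all admissible data, every maximal solution is defined on all of $[0,t_c)$.

**Problem 2.3.** Find all safe rules satisfying Assumption 1, and decide whether any of them brings every team to its targets.

## 3 Designing Safe Interaction Rules

We first give linear tests for collision and for its absence. We then build contact patterns that detect each departure from reciprocity. The classification follows.

### 3.1 Preliminaries on Simultaneous Contacts

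Fix $c^*\in\partial\Omega$ with contact set $E$, and weights $w$ on $E$. Near $c^*$, put
$$L=\sum_E w_{kl}g_{kl},\qquad W_k=\nabla_kL=\sum_{l:\{k,l\}\in E}w_{kl}e_{kl},$$
$$Q_{kl}=A_{kl}(e_{kl})\cdot W_k+A_{lk}(e_{lk})\cdot W_l.$$
Along (1), the pair $\{k,l\}$ contributes $\lambda_{kl}Q_{kl}$ to $\dot L$.

**Definition 3.1.** A *certificate* is a team, a configuration $c^*\in\partial\Omega$ and positive weights on $E$ such that $Q_{kl}(c^*)<0$ for all $\{k,l\}\in E$.

In a certificate, each repulsion closes other gaps by more, in weighted total, than it opens its own.

**Lemma 3.2 (Collision in a swap).** For every certificate there is $\delta>0$ with the following property. Fix $\psi_+,R,V$ and a common goal gain $h_k=h$ with $\inf h>0$ and $\int_0^{t_c}h\ge1$. For all sufficiently large $\Lambda$, every maximal solution with
$$\eta=-\Lambda c^*,\qquad\|c(0)-\Lambda c^*\|\le\delta$$
collides.

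*Proof.* Use the time $s=\int_0^th$, with derivatives denoted by primes. Choose a closed ball $U$ of radius $\rho$ about $c^*$ on which the gaps outside $E$ are bounded away from zero and, for some $q>0$,
$$Q_{kl}\le-q\ \text{ on }E,\qquad \nabla L\cdot c^*\ge q.$$
This is possible because $\nabla L(c^*)\cdot c^*=\sum_Ew_{kl}>0$. Let $\delta<1/8$.

*Step (i): Approach.* The motion without interactions, $c^0(s)=\eta+e^{-s}(c(0)-\eta)$, stays within $\delta$ of $\theta(s)c^*$, where $\theta(s)=\Lambda(2e^{-s}-1)$. While $\theta\ge R+2$ there are no interactions, so $c=c^0$.

Next, $\theta$ falls to $1+8\delta$ in time at most $(R+1)/\Lambda$. During this time, as long as $\|c-c^0\|\le\delta$, all gaps are at least $4\delta$. The interaction terms are then bounded independently of $\Lambda$, so $\|c-c^0\|=O(1/\Lambda)<\delta$ throughout. Hence, at a time $s_1<\ln2$,
$$\|c(s_1)-c^*\|\le(8\|c^*\|+2)\delta,\qquad L(c(s_1))\le C_1\delta.$$

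*Step (ii): Collapse.* Put $X=\Lambda+h^{-1}\sum_E\lambda_{kl}$. In $U$, for large $\Lambda$,
$$L'\le-\tfrac q2X,\qquad\|c'\|\le C_0X.$$
The constants $C_0,C_1$ depend only on the rule and the certificate. Since $L>0$ on $\Omega$, the path from $s_1$ until any exit from $U$ has length at most $2C_0C_1\delta/q$. Fix $\delta$ so that this length plus $(8\|c^*\|+2)\delta$ is less than $\rho$.

The solution then stays in $U$, has finite length, and survives for a further time of at most $2C_1\delta/(q\Lambda)$. It therefore converges at some $s<1$, which corresponds to a time $T<t_c$. By maximality, the limit lies in $\partial\Omega$. ∎

Call a team *separating* if the following holds at every $c\in\partial\Omega$. For every nonzero $\lambda\ge0$ supported on the contact set $E$, the velocities $u_k=\sum_l\lambda_{kl}A_{kl}(e_{kl})$ give $\dot g_{kl}>0$ for at least one pair in $E$.

**Lemma 3.3.** For a separating team, no bounded maximal solution ends at a time $T<t_c$. In particular, no solution collides.

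*Proof.* Suppose one does end at $T<t_c$. A maximal solution eventually leaves every compact subset of $[0,t_c)\times\Omega$, so its accumulation points as $t\to T$ lie in $\partial\Omega$. Choose one, $c^*$, whose contact set $E$ has the least cardinality.

Ville's theorem [16] states that, for a real matrix $M$, either $M\lambda\le0$ for some nonzero $\lambda\ge0$, or $M^\top w>0$ for some $w\ge0$. Apply it to the matrix taking gains on $E$ to gap rates on $E$. We obtain $w\ge0$ with $Q_{kl}(c^*)>0$ on $E$.

On a closed ball $U$ about $c^*$ where the other gaps are bounded away from zero, and small enough, we have
$$\dot L\ge q\sum_E\lambda_{kl}-C,\qquad\|\dot c\|\le C\Big(1+\sum_E\lambda_{kl}\Big).$$
Since $\psi_-(0^+)=\infty$, shrinking $U$ gives $\dot L\ge q'(1+\|\dot c\|)$ for some $q'>0$. By minimality, every accumulation point in $U$ has contact set exactly $E$, and so has $L=0$.

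Take $t_j\to T$ with $c(t_j)\to c^*$. If the solution leaves $U$ after every $t_j$, then $L$ is bounded away from zero at the first exit points, for large $j$. These exit points accumulate in $U$, a contradiction. Otherwise the solution eventually remains in $U$. There $L$ is positive and increasing, which contradicts $L(c(t_j))\to0$. ∎

### 3.2 Frames

A long row of agents can carry a large load while contributing little to the inequality at its base. This lets us test a small pattern under external loads of our choice.

**Definition 3.4.** A *frame* consists of a team, a configuration $c\in\overline\Omega$, positive weights $w$ on its possibly empty contact set $E$, and a finite nonempty set of *rays*. Ray $i$ has a base agent $k(i)$, a direction $o_i\in\mathbb S$, a load $p_i>0$ and a type $b_i$. We require:

- **(F1)** The $o_i$ are distinct. The points $c_{k(i)}+jo_i$, $j=1,2,\dots$, are at distance greater than one from each other and from all agents, except for consecutive points of one ray (counting its base).
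- **(F2)** For every agent $k$, $\ \sum_lw_{kl}e_{kl}=\sum_{i:k(i)=k}p_io_i$.

**Lemma 3.5.** Let Assumption 1 hold. Suppose that a frame admits real numbers $w'_{kl}$ on $E$ and vectors $Y_k$, with $Y_k=\sum_lw'_{kl}e_{kl}$ at each agent without a ray, such that
$$A_{kl}(e_{kl})\cdot Y_k+A_{lk}(e_{lk})\cdot Y_l<0\quad\text{on }E,\tag{2}$$
$$A_{a_{k(i)}b_i}(-o_i)\cdot Y_{k(i)}<0\quad\text{for every ray }i.\tag{3}$$
Then the rule has a certificate.

*Proof.* For small $\tau>0$, replace $w$ by $w+\tau w'>0$. At each base, change one vector $p_io_i$ by $O(\tau)$, so that for all $k$
$$\sum_l(w_{kl}+\tau w'_{kl})e_{kl}-\sum_{i:k(i)=k}p_io_i=\tau Y_k.$$
Inequality (3) persists by continuity. Condition (F1) persists because distinct rays diverge, which leaves only finitely many strict inequalities to preserve. Fix such a $\tau$.

Consider a ray with base $k$ and modified data $(o,p,b)$. Choose a type $a$ with $\phi_{aa}(o)\le\phi_{aa}(-o)$. Place agents at its first $J$ points, the first of type $b$ and the others of type $a$.

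Given positive $\sigma_1,\dots,\sigma_J$ with sum $p$, put the weight $\sigma_j+\dots+\sigma_J$ on the contact between points $j-1$ and $j$. The $j$-th new agent then has $W=\sigma_jo$. Once all rays are filled, each original agent has $W_k=\tau Y_k$.

Take $(\sigma_1,\dots,\sigma_J)$ proportional to $(K,\frac12,\frac13,\dots,\frac1J)$, where $K\phi_{ba}(-o)>\phi_{ab}(o)$. Then $Q<0$ at all contacts between new agents. At the base,
$$Q=\tau A_{a_kb}(-o)\cdot Y_k+\phi_{ba_k}(o)\sigma_1.$$
This is negative for large $J$, since the divergence of the harmonic series gives $\sigma_1\to0$. The contacts in $E$ have $Q<0$ by (2). ∎

### 3.3 Stars and Loops

In the next two lemmas, the rule satisfies Assumption 1 and has no certificate.

**Lemma 3.6 (Stars).** Let $e_1,\dots,e_m\in\mathbb S$ have pairwise angles of at least $90^\circ$, and let $\sum p_ie_i=0$ with all $p_i>0$. For any types $a,b_1,\dots,b_m$, the origin lies in the convex hull of the vectors $A_{ab_i}(e_i)$. Consequently,
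$$A_{ab}(e)=\phi_{ab}(e)P_a(e),\tag{4}$$
where $P_a$ is continuous and odd, and $e\cdot P_a(e)=1$.

*Proof.* One agent of type $a$ with rays $(-e_i,p_i,b_i)$ is a frame. If the origin were outside the hull, separation would give a vector $Y$ satisfying (3), and Lemma 3.5 would give a certificate.

Taking $m=2$ shows that $A_{ab}(e)$ is a negative multiple of $A_{ab'}(-e)$ for all $b,b'$. This gives (4). ∎

Now let $e,f\in\mathbb S$ satisfy $|e\cdot f|<\frac12$. A *loop* consists of twelve agents, of arbitrary types, at the points $ie+jf$ with integer $i,j$ on the boundary of the parallelogram $0\le i,j\le3$. Number them cyclically and put $t_k=c_{k+1}-c_k$, so that the sides have directions $e,f,-e,-f$.

Give the contacts on these four sides positive weights $w_1,\dots,w_4$. At each corner attach a ray, of any type, with
$$p\,o=w_{\rm in}t_{\rm in}-w_{\rm out}t_{\rm out},$$
where "in" and "out" denote the arriving and departing sides. Then (F2) holds. The geometric requirements also hold:

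- We have $\|ie+jf\|^2>i^2+j^2-|ij|\ge1$ for integers with $ij\neq0$. So only consecutive agents touch.
- Points of different rays differ by more than $3$ in their $e$- or $f$-coordinate. Their distance exceeds $3\sqrt3/2$.
- Seen from a corner, a point of its ray is $-x$ and another agent is $y$, where $\|x\|,\|y\|\ge1$ and both vectors lie in a cone of angle less than $120^\circ$. Hence $\|x+y\|>1$.

**Lemma 3.7 (Loops).** In a loop, let $Z_k$ be a multiple of $t_k$ at each non-corner. At each corner, let $Z_k$ be orthogonal to $P_k(o)$, where $o$ is the direction of its ray. Put
$$\alpha_k=A_{k,k-1}(t_{k-1})\cdot Z_k,\qquad\beta_k=-A_{k,k+1}(-t_k)\cdot Z_k.$$
Then $\prod_k\alpha_k=\prod_k\beta_k$.

*Proof.* For $Y_k=y_kZ_k$, the left side of (2) is $\alpha_{k+1}y_{k+1}-\beta_ky_k$. This cyclic linear map of $y$ has determinant $\pm(\prod\alpha_k-\prod\beta_k)$. If the determinant is nonzero, we can make all twelve expressions equal to $-1$.

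Add a small positive multiple of $o$ to $Y_k$ at each corner. This preserves (2), and gives (3) by (4). At a non-corner, the condition on $w'$ reads $(w'_{k-1,k}-w'_{k,k+1})t_k=Y_k$. It can be solved successively along each side. Lemma 3.5 now gives a certificate, a contradiction. ∎

### 3.4 Theoretical Characterization of Safety

**Theorem 3.8.** For a rule satisfying Assumption 1, the following are equivalent.

1. The rule is safe.
2. The rule has no certificate.
3. There are positive matrices $S_a$ and continuous functions $\kappa_{ab}>0$ such that, for all $a,b,e$,
$$A_{ab}(e)=\kappa_{ab}(e)\,S_ae,\qquad\kappa_{ab}(e)=\kappa_{ba}(-e).\tag{5}$$

If these conditions fail, one fixed team collides in the swap of Lemma 3.2, for every admissible barrier.

*Proof.* Lemma 3.2 gives 1 ⇒ 2 and the last assertion. We prove 2 ⇒ 3 in Steps (i)–(iii), and 3 ⇒ 1 in Steps (iv)–(v).

*Step (i): Linearity in each plane.* Fix a type $a$ and a two-dimensional subspace $\Pi$. For unit $e\in\Pi$, let $\bar P(e)$ be the orthogonal projection of $P_a(e)$ onto $\Pi$. Extend $\bar P$ homogeneously of degree one.

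The map $\bar P$ is odd and satisfies $e\cdot\bar P(e)=1$ on unit vectors. It therefore induces a continuous map $[\bar P]$ on the lines through the origin in $\Pi$. This map is onto, because each odd function $z\cdot\bar P$ vanishes somewhere on the unit circle.

There are unit $e,f\in\Pi$ with $|e\cdot f|<\frac12$ for which $\bar P(e),\bar P(f)$ are independent. Otherwise $[\bar P]$ would be locally constant, and hence constant. For any such pair, write
$$\bar P(e+xf)=u(x)\bar P(e)+v(x)\bar P(f).$$
The continuous functions $u,v$ have no common zero. Also $v(0)=0$, and $u/v\to0$ as $x\to\pm\infty$.

Take a loop made entirely of type $a$. Its rays are parallel to $e-x_1f$, $e+x_2f$, $e-x_3f$ and $e+x_4f$, where
$$(x_1,x_2,x_3,x_4)=(w_2/w_1,\ w_2/w_3,\ w_4/w_3,\ w_4/w_1).$$
Every positive quadruple with $x_1x_3=x_2x_4$ arises in this way.

Put $Z_k=t_k$ at non-corners. At a corner whose ray is parallel to $e+xf$, choose $Z\in\Pi$ with $\bar P(e)\cdot Z=v(x)$ and $\bar P(f)\cdot Z=-u(x)$. In Lemma 3.7 the factors $\phi_{aa}$ cancel between opposite sides, leaving
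$$v(-x_1)\,u(x_2)\,v(-x_3)\,u(x_4)=u(-x_1)\,v(x_2)\,u(-x_3)\,v(x_4).\tag{6}$$

Let $I_\pm=\{x>0:u(\pm x)v(\pm x)\ne0\}$. These sets are open. They are nonempty, because $|v|/(|u|+|v|)$ passes from $0$ to $1$ on each half-line.

By (6), if $x_1,x_3\in I_-$ and $x_2\in I_+$, then $x_1x_3/x_2\in I_+$. Applying this twice gives $x_2x_1'/x_1\in I_+$ for all $x_1,x_1'\in I_-$. So $I_+$ is invariant under multiplication by all numbers near $1$, and $I_+=(0,\infty)$. Symmetrically, $I_-=(0,\infty)$.

For $r=v/u$, equation (6) becomes $r(-x_1)r(-x_3)=r(x_2)r(x_4)$. Hence, for $x,y>0$,
$$r(x)r(y)=r(1)r(xy),\qquad r(-x)^2=r(x)^2.$$
Continuity and $r(0)=0$ give $r(x)=r(1)x^\chi$ for $x>0$, with $\chi>0$. Surjectivity of $[\bar P]$ forces $r(-x)=-r(x)$.

Thus $[\bar P]$ is a bijection, and it is a local diffeomorphism away from the lines of $e$ and $f$. By injectivity, the argument applies to every pair with $|e\cdot f|<\frac12$. A second pair shows that $[\bar P]$ is also a local diffeomorphism at the line of $e$. Therefore $\chi=1$, and $[\bar P]$ is induced by a linear isomorphism.

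*Step (ii): Linearity in space.* Let $n\ge3$. The map $[P_a]$ on projective space is injective by Step (i). It is onto, since $e\cdot P_a(e)>0$ makes $P_a/\|P_a\|$ homotopic to the identity of $\mathbb S$.

Let $e,f$ be orthonormal, and let $e'$ be a unit vector in their span that is parallel to neither. After changing signs, Lemma 3.6 applies to $e,f,e'$. So $P_a(e')$ lies in the span of the independent vectors $P_a(e),P_a(f)$. Thus $[P_a]$ preserves collinearity.

The fundamental theorem of projective geometry [17] states that a bijection of a real projective space of dimension at least two that preserves collinearity is induced by a linear isomorphism. So, for every $n\ge2$, $P_a(e)$ is parallel to $S_ae$ for an invertible matrix $S_a$. Since $e\cdot P_a(e)=1$, the function $e\cdot S_ae$ has no zero on $\mathbb S$, and we may take $S_a$ positive. We conclude that
$$A_{ab}(e)=\mu_{ab}(e)S_ae,\qquad\mu_{ab}>0\text{ continuous}.$$

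*Step (iii): Reciprocity.* Put $H_{ab}(e)=\ln\big(\mu_{ab}(-e)/\mu_{ba}(e)\big)$. Take a loop with arbitrary types and unit weights. At non-corners, let $Z_k=t_k/(t_k\cdot S_kt_k)$. At corners, let $Z_k=S_k^{-\top}z$, where $z\cdot t_{\rm in}=z\cdot t_{\rm out}=1$. Lemma 3.7 gives
$$\sum_kH_{k,k+1}(t_k)=0.\tag{7}$$

Start from a loop of type $a$, and change the two interior agents of its first side to $b$ and $b'$. Subtracting the two instances of (7) gives
$$H_{ab}(e)+H_{bb'}(e)+H_{b'a}(e)=3H_{aa}(e).\tag{8}$$
The left side is cyclically symmetric, so $H_{aa}$ does not depend on $a$. It is nonnegative by Assumption 1, and it is odd. Hence it is zero. Setting $b'=a$ now gives $H_{ba}=-H_{ab}$.

Next, change only the corner between the first two sides to type $b$. Equation (7) gives $H_{ab}(e)=H_{ab}(f)$ whenever $|e\cdot f|<\frac12$. So $H_{ab}$ is locally constant, and hence constant.

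Fix a type $a_0$ and put $s_a=\exp H_{aa_0}$. By (8), $H_{ab}=\ln(s_a/s_b)$. Replacing $S_a$ by $s_aS_a$ and setting $\kappa_{ab}=\mu_{ab}/s_a$ yields (5).

*Step (iv): Under (5), every team is separating.* Put $p_{kl}=\lambda_{kl}\kappa_{kl}(e_{kl})=p_{lk}$ and $F_k=\sum_lp_{kl}e_{kl}$, so that $u_k=S_kF_k$. For nonzero $\lambda\ge0$ on $E$, we have $\sum_kF_k\cdot c_k=\sum_Ep_{kl}>0$. So $F\ne0$, and
$$\sum_Ep_{kl}\,\dot g_{kl}=\sum_kF_k\cdot S_kF_k>0.$$

*Step (v): Solutions are bounded on $[0,T)$ for $T<t_c$.* Write $\gamma_k=h_k(\eta_k-c_k)+\nu_k$. We claim that there is a constant $K$, depending only on the team, the rule and $R$, with the following property. Suppose a subteam $B$ has zero barrier gains with all other agents during an interval $I$, and $\int_I\sum_k\|\gamma_k\|\le1$. Then the path of each member of $B$ over $I$ has diameter at most $K$.

We use induction on $|B|$. The claim is clear for one agent. Let $K'$ work for smaller subteams.

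**Case 1:** At some time in $I$, $B$ splits into two nonempty groups whose mutual gaps all exceed $R+2K'$. By induction and continuity, forward and backward in time, these gaps exceed $R$ throughout $I$. So the bound $K'$ applies.

**Case 2:** There is no such time. Then $B$ has diameter at most $N(1+R+2K')$ throughout $I$. The internal forces cancel, so
$$\sum_BS_k^{-1}\dot c_k=\sum_BS_k^{-1}\gamma_k.$$
Thus $\sum_BS_k^{-1}c_k$ changes by a bounded amount. For each $l\in B$, it differs by a bounded amount from $(\sum_BS_k^{-1})c_l$. This matrix is positive, hence invertible, and the claim follows.

On $[0,T)$ we have $\sum_k\|\gamma_k\|\le C(1+\max_k\|c_k\|)$. Apply the claim to the whole team. For large $j$, the first times at which $\max_k\|c_k\|$ reaches $2jK$ and $2(j+1)K$ differ by at least a constant times $1/j$. These durations have infinite sum, so the solution is bounded. Lemma 3.3 now proves safety. ∎

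**Corollary 3.9.** Under Assumption 1, a radial rule is safe if and only if there are numbers $s_a>0$ with
$$\frac{\phi_{ab}(e)}{\phi_{ab}(e)+\phi_{ba}(-e)}=\frac{s_a}{s_a+s_b}\qquad\text{for all }a,b,e.\tag{9}$$

*Proof.* For a radial rule, (5) makes every nonzero vector an eigenvector of $S_a$, so $S_a=s_aI$. With $\kappa_{ab}=\phi_{ab}/s_a$, the symmetry in (5) is equivalent to (9). ∎

**Remark 3.10.** Without Assumption 1 there are other rules that never collide. Take one type and $A(e)=\exp(\xi\cdot e)\,e$ with $\xi\ne0$, which violates (5). At contact, put $p_{kl}=\lambda_{kl}\exp(-\xi\cdot(c_k+c_l))$. Then $u_k=\exp(2\xi\cdot c_k)F_k$, so Step (iv) and Lemma 3.3 apply.

## 4 Critical Team Size

Tuned or estimated shares may satisfy (9) only approximately. Consider finitely many types and a radial rule with constant shares, where $\phi_{ab}+\phi_{ba}=1$ and $\phi_{ab}\ge\phi_0>0$. Define its *inconsistency* by
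$$\varepsilon=\max_{a,b,b'}\ \ln\frac{\phi_{ab}\,\phi_{bb'}\,\phi_{b'a}}{\phi_{ba}\,\phi_{b'b}\,\phi_{ab'}}.$$
It vanishes exactly when (9) holds. Let $N_*$ be the least size of a team that has a colliding solution for some admissible data.

**Theorem 4.1.** For such a rule with $\varepsilon>0$,
$$\frac{2\phi_0^2}{3^n\,\varepsilon}\le N_*\le\frac{396}{\varepsilon}+172.$$
Moreover, some team within the upper bound has a certificate.

*Proof.* *(i) Lower bound.* Fix a type $a_0$ and let $s_a=\phi_{aa_0}/\phi_{a_0a}\in[\phi_0,1/\phi_0]$. The ratio of $\phi_{ab}/s_a$ to $\phi_{ba}/s_b$ lies in $[e^{-\varepsilon},e^\varepsilon]$. If $\kappa_{ab}$ is their mean, then
$$\phi_{ab}=s_a\kappa_{ab}(1+\theta_{ab}),\qquad|\theta_{ab}|\le\varepsilon/2.$$

For nonzero $\lambda\ge0$ on a contact set, define $p$ and $F$ as in Step (iv). By volume, an agent has at most $3^n$ contacts. Hence $u_k=s_k(F_k+G_k)$, with $\|G_k\|\le\frac\varepsilon23^np_{\max}$.

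Take a contact with load $p_{\max}$, and cut it by a perpendicular hyperplane that contains no center. Sum $F_k$ over one side. The internal terms cancel, and the crossing terms all have normal components of the same sign. So $p_{\max}\le\sqrt N\|F\|$, and
$$\sum_Ep_{kl}\,\dot g_{kl}=\sum_kF_k\cdot u_k\ge\Big(\phi_0-\frac{3^n\varepsilon N}{2\phi_0}\Big)\|F\|^2.$$
For $N$ below the stated bound, the team is separating and Lemma 3.3 applies.

*(ii) Upper bound.* Repeat a maximizing triple periodically, as $b_0,b_1,b_2,\dots$. Define
$$\sigma_0=1,\qquad\sigma_{j+1}=e^{-\varepsilon/6}\,\frac{\phi_{b_jb_{j+1}}}{\phi_{b_{j+1}b_j}}\,\sigma_j.$$
The sequence $e^{-\varepsilon j/6}\sigma_j$ has period three. Rotate the triple so that its maximum occurs at $j=0$. For $\ell=3\lceil3/\varepsilon\rceil$ we then have
$$\sigma_\ell=e^{\varepsilon\ell/6}>4,\qquad\Theta:=\sigma_0+\dots+\sigma_\ell\le(\ell+1)\sigma_\ell.$$

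Place agents at unit spacing around a square of side $\ell$, with types $b_0,\dots,b_\ell$ along each side in cyclic order. Give the contact $\{j,j+1\}$ of each side the weight $\Theta+\sigma_{j+1}+\dots+\sigma_\ell$. At each corner attach a row of $J=10(\ell+1)$ agents of type $b_0$, whose direction and base weight are
$$o=(t_{\rm in}-2t_{\rm out})/\sqrt5,\qquad p=\sqrt5\,\Theta.$$
As in Section 3.3, there are no other contacts.

An interior agent of a side with direction $t$ has $W=\sigma_jt$. A corner has $W=\sigma_\ell t_{\rm in}+\sigma_0t_{\rm out}$. So every contact of the square has
$$Q=\phi_{b_{j+1}b_j}\sigma_{j+1}-\phi_{b_jb_{j+1}}\sigma_j<0.$$
At a corner,
$$o\cdot W=\frac{\sigma_\ell-2}{\sqrt5}>\frac{\sigma_\ell}{2\sqrt5}\ge\frac pJ.$$
We can therefore split $p$ into $J$ strictly decreasing positive parts, the first smaller than $o\cdot W$. Weight the row by the tail sums of these parts, as in Lemma 3.5. Since $\phi_{b_0b_0}=\frac12$, all its contacts have $Q<0$. This certificate has $44\ell+40\le396/\varepsilon+172$ agents. ∎

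## 5 Deadlock Analysis

Tangential terms are commonly added to break deadlocks. By Theorem 3.8, a safe rule can produce singular tangential terms only through the matrices $S_a$. We now show that this freedom does not guarantee arrival.

Choose unit vectors $v_1,\dots,v_n$ with $v_i\cdot v_j=\frac12$ for $i\ne j$, and let
$$X_m=\Big\{\sum_iy_iv_i:\ y_i\in\{0,\dots,m\}\Big\}.$$
We have $\|\sum y_iv_i\|^2=\frac12\big(\sum y_i^2+(\sum y_i)^2\big)$. So distinct points of $X_m$ are at distance one if they differ by $\pm v_i$ or $v_i-v_j$, and at distance at least $\sqrt2$ otherwise. In the first case write $x\sim y$.

**Lemma 5.1 (Discrete Korn inequality).** There is $C=C(n)$ such that, for all $m\ge1$ and $u:X_m\to\mathbb C^n$,
$$\mathcal D(u):=\sum_{x\sim y}\|u_x-u_y\|^2\le C\sum_{x\sim y}|(x-y)^\top(u_x-u_y)|^2+Cm^{-2}\|u\|^2.$$

*Proof.* It suffices to treat real $u$. Call $(x-y)\cdot(u_x-u_y)$ the *rate* of the edge $x\sim y$. Interpolate $u$ multi-affinely on each cell, in the coordinates $y_i$, and put $u^j=v_j\cdot u$.

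The vertex values of $\partial_iu^i$ are rates. For $i\neq j$, let $\Psi=\partial_iu^j+\partial_ju^i$. At a vertex $x$ where $y_i$ and $y_j$ are least, $\Psi$ is the sum of the rates of $\{x,x+v_i\}$ and $\{x,x+v_j\}$, minus the rate of $\{x+v_i,x+v_j\}$. Moreover, $\partial_j\Psi=\partial_i(\partial_ju^j)$ and $\partial_i\Psi=\partial_j(\partial_iu^i)$. So on each cell the symmetric gradient is bounded by a constant times the largest absolute rate in that cell.

Korn's second inequality [18], scaled from a fixed parallelepiped, states that
$$\int\|\nabla u\|^2\le C\int\|\operatorname{sym}\nabla u\|^2+Cm^{-2}\int\|u\|^2.$$
Equivalence of norms on each cell finishes the proof. ∎

Call $\psi:(0,\infty)\to[0,\infty)$ a *power-type barrier* if it is locally Lipschitz, is $C^1$ outside a finite set, vanishes for large $g$, and satisfies $-\psi'(g)\asymp g^{-\zeta-1}$ as $g\to0$, for some $\zeta>0$.

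**Theorem 5.2.** Let a $C^1$ rule satisfy Assumption 1. In (1), take $t_c=\infty$, a constant $h_k=h>0$, $\nu_k=0$, and $\lambda_{kl}=\psi(g_{kl})$ for a fixed power-type barrier. For every $G>0$ there are a team, targets at mutual distances greater than $G$, and a nonempty open set of initial configurations on which one of the following holds.

1. Every maximal solution collides.
2. Every maximal solution converges to an equilibrium at which each agent is farther than $G$ from its target.

*Proof.* If the rule is unsafe, Theorem 3.8 gives the first alternative. Otherwise use a single type. By (5),
$$\dot c_x=h(\eta_x-c_x)+SF_x,\qquad F_x=\sum_{y\ne x}\Phi(c_x-c_y),$$
where $\Phi(z)=\psi(\|z\|-1)\kappa(\hat z)\hat z$ and $\hat z=z/\|z\|$. The map $\Phi$ is odd. Index the agents by $X_m$, with $m$ large. Constants below do not depend on $m$.

*Step (i): An equilibrium.* Let $\omega=m^{3/2}$ and $\delta=\omega^{-1/\zeta}$. With $\xi_x$ independent and uniform in the unit ball, put
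$$c_x=(1+4\delta)x+\delta\xi_x,\qquad\eta_x=c_x-h^{-1}SF_x(c).$$
Then $c$ is an equilibrium for these targets.

For $x\sim y$, the gap lies in $[2\delta,6\delta]$, and $e_{xy}=x-y+O(\delta)$. Hence
$$-D\Phi(c_x-c_y)=K_{xy}\,e_{xy}e_{xy}^\top+O(\omega),\qquad K_{xy}\asymp\omega/\delta.\tag{10}$$
All other gaps exceed $\sqrt2-1$. Each agent has $O(1)$ interactions at such gaps, with Lipschitz constants $O(1)$. Almost surely, the vector field is $C^1$ near $c$.

*Step (ii): Separating the targets.* Fix $x\ne y$ and all variables except $\xi_x$. Consider the map
$$c_x\mapsto hS^{-1}(\eta_x-\eta_y)=hS^{-1}(c_x-c_y)-F_x+F_y.$$
For each $i$, the point $x$ has a lattice neighbor in direction $v_i$ or $-v_i$. By (10), the leading terms from $-F_x$ sum to a positive definite matrix of order $\omega/\delta$. Any leading term from $F_y$ is positive semidefinite. The remaining terms have Lipschitz constant $O(\omega)$.

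The map is therefore strongly monotone, with modulus of order $\omega/\delta$, on the ball in which $c_x$ ranges. The values of $\xi_x$ with $\|\eta_x-\eta_y\|\le G$ thus form a set of diameter $O(1/\omega)$. This event has probability $O(\omega^{-n})$. The same argument, applied to $-F_x$, bounds the probability that $\|\eta_x-c_x\|\le G$.

Each event involves $O(1)$ variables, and so is mutually independent of all but $\Delta=O(m^n)$ of the others. The Lovász local lemma [19] states that, if such events have probability at most $P$ and $eP(\Delta+1)\le1$, then with positive probability none occurs. Here $P\Delta=O(m^{-n/2})$. Fix an outcome in which none occurs and the field is $C^1$ near $c$.

*Step (iii): Stability.* Suppose the linearization has an eigenvalue $z$ with $\operatorname{Re}z\ge0$ and eigenvector $u$. Multiply the equation for agent $x$ by $u_x^*S^{-1}$ and sum. Since $D\Phi$ is even, (10) gives
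$$(z+h)\varsigma+\mathcal Q+\mathcal R=0,\tag{11}$$
where
$$\varsigma=\sum_xu_x^*S^{-1}u_x,\qquad\mathcal Q=\sum_{x\sim y}K_{xy}|e_{xy}^\top(u_x-u_y)|^2,\qquad|\mathcal R|\le C\omega\,\mathcal D(u).$$
Interacting pairs that are not lattice neighbors are absorbed into $\mathcal R$, by joining them with lattice paths of bounded length.

Lemma 5.1 gives $\mathcal D\le C(\delta\mathcal Q/\omega+\delta^2\mathcal D+m^{-2}\|u\|^2)$. For large $m$, it follows that
$$|\mathcal R|\le C\big(\delta\mathcal Q+m^{-1/2}\|u\|^2\big).$$

Since $S^{-1}$ is positive, $|\varsigma|\asymp\|u\|^2$ and $|\arg\varsigma|\le\frac\pi2-\vartheta$ for a fixed $\vartheta>0$. So $|\arg((z+h)\varsigma)|\le\pi-\vartheta$. As $\mathcal Q\ge0$,
$$|(z+h)\varsigma+\mathcal Q|\ge\sin(\vartheta/2)\,\big(h|\varsigma|+\mathcal Q\big).$$
For large $m$ this exceeds $|\mathcal R|$, which contradicts (11). The equilibrium is therefore exponentially stable, and the second alternative holds near it. ∎

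## 6 Case Studies

### 6.1 Six Planar Agents

Take the types $k\in\mathbb Z/3$ and the radial rule with
$$\phi_{k,k+1}=\tfrac{19}{20},\qquad\phi_{k+1,k}=\tfrac1{20},\qquad\phi_{kk}=\tfrac12.$$
Place type $k$ at vertex $c_k$ of a unit equilateral triangle, and give each side the weight $18$. Let $t'=c_k-c_{k-1}$ and $t=c_{k+1}-c_k$, so that $t\cdot t'=-\frac12$.

Attach an agent of type $k+1$ at $c_k+o$, with weight $p$, where $p\,o=9t'-23t$ and $p^2=817$. The direction $o$ makes obtuse angles with both sides at $c_k$, and the outer agents are more than $\sqrt3$ apart. So there are no other contacts.

We have $W_k=9t'+5t$, so $t'\cdot W_k=\frac{13}2$, $t\cdot W_k=\frac12$ and $p\,o\cdot W_k=47$. Therefore
$$20\,Q_{\rm side}=\tfrac{13}2-\tfrac{19}2<0,\qquad20\,p\,Q_{\rm outer}=817-19\cdot47<0.$$
This is a certificate. No admissible barrier prevents these six agents from colliding in a sufficiently long swap.

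### 6.2 Real-Time STT Center Dynamics

Consider the center law of [1] without obstacles and before the first deadline. Take a common minimum radius $\frac12$ and a common interaction distance $1+R$. It has the form (1), with
$$\psi(g)=\frac{(R-g)_+}{(1+R)g^3},\qquad\phi_{kl}=\hat h_2^{(k,l)}\frac{s_k}{s_k+s_l}.$$
Bounded continuous tangential vectors are absorbed into $\nu_k$.

If the gains $\hat h_2^{(k,l)}$ are symmetric, as in the experiments of [1], Corollary 3.9 proves that the centers remain separated.

However, [1] allows arbitrary positive gains, and these can realize the rule of Section 6.1. A common prescribed-time goal gain $h_1t_c/(t_c-t)$ satisfies the hypothesis of Lemma 3.2. So the center separation asserted in the proof of part (iii) of the tube theorem of [1] fails for some permitted gains. It fails with six agents and arbitrarily well separated starts and targets.

### 6.3 Comparative Study

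**Vortex terms.** In the plane, let $A_{ab}(e)=\phi_{ab}(I+\tau_{ab}\mathsf J)e$, with constant coefficients and $\mathsf J$ a quarter turn. Equation (5) forces $S_a$ to be a multiple of $I+\tau_{ab}\mathsf J$. The rule is therefore safe exactly when (9) holds and $\tau_{ab}$ is independent of $b$. Each type may have its own turning preference, but must apply it to all neighbors.

**Heading-dependent attention.** Let the types be the fixed headings $a\in\mathbb S$, and let $\phi_{ab}(e)=\varphi(-a\cdot e)$ with $\varphi$ positive and continuous. This radial rule is a first-order analogue of the anisotropy in [5]. Assumption 1 holds by taking $a\perp e$.

Equation (9) requires $s_b\,\varphi(-a\cdot e)=s_a\,\varphi(b\cdot e)$. Averaging over $e$ gives $s_a=s_b$, and then $\varphi$ is constant. Every nonconstant attention profile is unsafe.

**Constraint-based allocation.** The controllers of [6, 7] solve a quadratic program with one constraint per neighbor. They are not of the form (1), and their guarantees are unaffected. Their shares cannot in general be transferred to an additive law.

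## 7 Conclusion

For first-order pairwise barrier laws without a preferred direction, safety for all teams is equivalent to reciprocity up to one positive matrix per type. In the radial case this derives the scalar social awareness index from safety alone. Constant shares that are bounded away from zero and have small inconsistency $\varepsilon$ tolerate teams of order $1/\varepsilon$, and no larger order. Under the hypotheses of Theorem 5.2, the rules that avoid collisions have stable deadlocks.

The results have limits. The model excludes obstacles, inertia in the center dynamics, and strict priorities with $\phi_{ab}=0$. Rules that violate Assumption 1 are not classified. Theorem 5.2 fixes the barrier before the team and uses a constant goal gain, and its deadlocks are shown to attract only nearby, crowded configurations. It does not exclude tuning that depends on the team, or laws with memory or non-additive interactions.
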